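\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand\rv[1]{\mathsf{#1}}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\Nor{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Var}{Var}
\title{How much variance can principal axes explain \\ in a dataset of Gaussians?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For points in $\R^d$, the best $k$-dimensional projection always explains at
least a fraction $k/d$ of the variance. We determine the corresponding fraction
for datasets of Gaussians, with variance measured in the 2-Wasserstein distance.
It is of order $(k/d)^2$ for all $k$ and $d$, and it is asymptotic to
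$(1-\sqrt{1-k/d})^2$ as $k\to\infty$. The leading axes of distributional PCA may
explain nothing, but a random subset of its axes attains this optimal guarantee.
\end{abstract}

\section{Introduction}

Consider a dataset $X=(\rv x_1,\dots,\rv x_n)$ of Gaussian random variables
$\rv x_i\sim\Nor(\mu_i,\Sigma_i)$ in $\R^d$. The covariances may be singular, so
points are a special case. We write $\avg$ for the average over $i$, and we center
every dataset so that $\avg\mu_i=0$. Distributional PCA, introduced by
Niculae~\cite{niculae}, diagonalizes
\[
M=\avg\,(\mu_i\mu_i^\top+\Sigma_i).
\]
We call the vectors of any orthonormal eigenbasis of $M$ \emph{principal axes}.
The leading ones maximize the expected projected variance and minimize the
Wasserstein reconstruction error.

For points, PCA also retains as much as possible of the differences
\emph{between} the members of the dataset. For distributions, these differences
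are measured by the Wasserstein (or Fr\'echet) variance
\[
V(X)=\inf_{\rv z}\ \avg W_2^2(\rv x_i,\rv z),
\]
where $\rv z$ ranges over all square-integrable random variables. How much of
$V(X)$ can a projection be guaranteed to retain, and do the principal axes find
it? The usual trace argument fails, because projected distributions can be
coupled anew at a lower cost. The answer turns out to be governed by
\[
\psi(p)=\bigl(1-\sqrt{1-p}\bigr)^2,\qquad p^2/4\le\psi(p)\le p^2 .
\]
\begin{itemize}
\item Keeping each principal axis with probability $p$ retains at least
$\psi(p)V(X)$ in expectation, whatever the dimension, the size of the dataset and
the conditioning of the covariances.
\item No method has an asymptotically better guarantee. On some datasets, every
projection of rank $k$ retains at most $(1+O(k^{-1/2}))\,\psi(k/d)V(X)$.
\end{itemize}

We begin with two standard descriptions of $V$. We then prove both statements and
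determine the dependence on $n$.

\section{Background}

The facts in this section belong to the theory of Wasserstein
barycenters~\cite{agueh,bhatia}.

\paragraph{Upper bounds from couplings.}
By gluing couplings along $\rv z$, we see that $V(X)$ is the infimum of
$\avg\E\|\rv x_i-\rv z\|^2$ over joint laws of $(\rv x_1,\dots,\rv x_n,\rv z)$ in
which each $\rv x_i$ has its prescribed law. We call $\rv z$ the \emph{center}.
The best center is $\rv z=\avg\rv x_i$. The cost then depends on the coupling only
through the joint covariance of the $\rv x_i$, which ranges over a compact set.
Hence there is an optimal coupling that is jointly Gaussian. If $\Omega$ is the
covariance of its center, then
$\avg\E(\rv x_i-\rv z)(\rv x_i-\rv z)^\top=M-\Omega$, so
\begin{equation}\label{eq:primal}
\Omega\preceq M,\qquad V(X)=\tr(M-\Omega).
\end{equation}
The same description shows that $V(X)$ is $\avg\|\mu_i\|^2$ plus the variance of
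the dataset $(\rv x_i-\mu_i)_i$. It also shows that $V$ cannot increase when we
apply one orthogonal projection to all the $\rv x_i$, or add the same independent
noise to all of them. By the triangle inequality, $V$ is continuous in the data.

\paragraph{Lower bounds from duality.}
Let $T_i\succ0$ be symmetric matrices with $\avg T_i=I$. Averaging the inequality
$\|x_i-z\|^2\ge x_i^\top(I-T_i^{-1})x_i+z^\top(I-T_i)z$ for the zero-mean dataset
gives
\begin{equation}\label{eq:dual}
V(X)\ge\avg\|\mu_i\|^2+\avg\tr\bigl((I-T_i^{-1})\Sigma_i\bigr).
\end{equation}
Suppose in addition that $\Sigma_i=T_i\Omega T_i$ for some $\Omega$. Then the
right side equals $\tr(M-\Omega)$, which is the cost of the coupling
$\rv x_i=\mu_i+T_i\rv z$ with $\rv z\sim\Nor(0,\Omega)$. So equality holds
in~\eqref{eq:dual}.

Such matrices exist whenever all $\Sigma_i\succ0$. Indeed, the equation
$\Omega=\avg(\Omega^{1/2}\Sigma_i\Omega^{1/2})^{1/2}$ then has a positive definite
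solution \cite[Theorem 6.1]{agueh}, and we may take
$T_i=\Omega^{-1/2}(\Omega^{1/2}\Sigma_i\Omega^{1/2})^{1/2}\Omega^{-1/2}$.

\section{Deriving the explained fraction}

We use the principal axes as coordinates, so that
$M=\diag(\lambda_1,\dots,\lambda_d)$. We write $X_S$ for the dataset restricted to
the coordinates in $S$, and $QX$ for $(Q\rv x_i)_i$.

\begin{definition}[Guaranteed explained fraction]
For $n\ge2$ and $1\le k\le d$, let
\[
\rho_n(k,d)=\inf_X\ \max_Q\ \frac{V(QX)}{V(X)},\qquad
\rho(k,d)=\inf_n\rho_n(k,d),
\]
where $X$ ranges over datasets of $n$ Gaussians in $\R^d$ with $V(X)>0$, and $Q$
over orthogonal projections of rank $k$.
\end{definition}

Our main inequality concerns a subset of random size.

\begin{proposition}\label{prop:main}
Let $S$ contain each principal axis independently with probability $p$. Every
dataset of Gaussians satisfies
\[
\E_S\,V(X_S)\ \ge\ \bigl(1-\sqrt{1-p}\bigr)^2\,V(X).
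\]
\end{proposition}

We compare both sides with the noisy dataset
\[
X^p=\bigl(\sqrt p\,\rv x_i+\sqrt{1-p}\,\xi\bigr)_i ,
\]
where $\xi\sim\Nor(0,M)$ is independent of the data. This takes two lemmas. The
first says that adding noise to a coordinate loses at least as much variance as
deleting it at random.

\begin{lemma}[Noise versus deletion]\label{lem:delete}
Let $(\rv a_i,\rv b_i)_i$ be a dataset of Gaussians in $\R^m\times\R$. Let
$\zeta\sim\Nor(0,\lambda)$ be independent noise with $\lambda\ge\avg\Var\rv b_i$.
For $0\le p\le 1$,
\[
V\bigl((\rv a_i,\sqrt p\,\rv b_i+\sqrt{1-p}\,\zeta)_i\bigr)
\le p\,V\bigl((\rv a_i,\rv b_i)_i\bigr)+(1-p)\,V\bigl((\rv a_i)_i\bigr).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:delete}]
The means contribute equally to the two sides, so assume that they vanish. Take an
optimal jointly Gaussian coupling of the $(\rv a_i,\rv b_i)$, with center
$(\rv z,\rv y)$, and let $\omega=\Var\rv y$. By~\eqref{eq:primal},
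$\omega\le\lambda$. Extra noise cannot increase the left side, so we may assume
$\lambda=\omega$.

Independently, take an optimal jointly Gaussian coupling $(\rv a_i')_i$ of the
dataset $(\rv a_i)_i$, with center $\rv z'$. Put
\[
\tilde{\rv a}_i=\sqrt p\,\rv a_i+\sqrt{1-p}\,\rv a_i',\qquad
\tilde{\rv z}=\sqrt p\,\rv z+\sqrt{1-p}\,\rv z'.
\]
Then $\tilde{\rv a}_i$ has the law of $\rv a_i$, and
\begin{equation}\label{eq:costa}
\E\|\tilde{\rv a}_i-\tilde{\rv z}\|^2
=p\,\E\|\rv a_i-\rv z\|^2+(1-p)\,\E\|\rv a_i'-\rv z'\|^2 .
\end{equation}

It remains to construct the last coordinate. Fix $i$, let $A$ be the covariance of
$\rv a_i$, and regress on $\rv a_i$:
\[
\rv b_i=\beta^\top\rv a_i+\rv e,\qquad \rv y=\gamma^\top\rv a_i+\rv f .
\]
The residuals $\rv e,\rv f$ are independent of $\rv a_i$. If $\sigma,\tau$ are
their standard deviations, then
\[
\E(\rv b_i-\rv y)^2\ge(\beta-\gamma)^\top A(\beta-\gamma)+(\sigma-\tau)^2 .
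\]
The covariance between $\tilde{\rv a}_i$ and $\rv y$ is $\sqrt p\,A\gamma$. Hence
\[
\rv y=\sqrt p\,\gamma^\top\tilde{\rv a}_i+\tilde\tau\,\rv g_i,\qquad
\tilde\tau^2=\omega-p\,\gamma^\top A\gamma=p\tau^2+(1-p)\omega,
\]
where $\rv g_i$ is standard Gaussian and independent of $\tilde{\rv a}_i$. (If
$\tilde\tau=0$, let $\rv g_i$ be a fresh variable.) Using the same $\rv g_i$,
define
\[
\tilde{\rv b}_i=\sqrt p\,\beta^\top\tilde{\rv a}_i+\tilde\sigma\,\rv g_i,\qquad
\tilde\sigma^2=p\sigma^2+(1-p)\omega .
\]
Then $(\tilde{\rv a}_i,\tilde{\rv b}_i)$ has the law of
$(\rv a_i,\sqrt p\,\rv b_i+\sqrt{1-p}\,\zeta)$. The triangle inequality in $\R^2$
gives $|\tilde\sigma-\tilde\tau|\le\sqrt p\,|\sigma-\tau|$, and so
\begin{equation}\label{eq:costb}
\E(\tilde{\rv b}_i-\rv y)^2
=p\,(\beta-\gamma)^\top A(\beta-\gamma)+(\tilde\sigma-\tilde\tau)^2
\le p\,\E(\rv b_i-\rv y)^2 .
\end{equation}
Take $(\tilde{\rv z},\rv y)$ as the center, add \eqref{eq:costa} and
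\eqref{eq:costb}, and average over $i$.
\end{proof}

The second lemma limits how fast noise can remove variance.

\begin{lemma}[Reverse contraction]\label{lem:noise}
The ratio $V(X^p)/\psi(p)$ is nonincreasing on $(0,1]$. In particular,
$V(X^p)\ge\psi(p)V(X)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
All the data vanish along $\ker M$, so we may assume $M\succ0$. The function
$\phi(p)=V(X^p)$ is continuous on $[0,1]$. Fix $p\in(0,1)$ and put $s=\sqrt{1-p}$.
The dataset $X^p$ has the same matrix $M$ as $X$, and its covariances satisfy
\[
\Gamma_i=p\Sigma_i+s^2M\succeq s^2M\succ0 .
\]
Write $\Gamma_i=T_i\Omega T_i$ with $T_i\succ0$ and $\avg T_i=I$, and define the
symmetric matrices
\[
L_i=T_i-I,\quad K_i=I-T_i^{-1},\quad N=-\avg K_i,\quad
\tilde K_i=K_i+N,\quad Z=M-\Omega .
\]
Both $L_i$ and $\tilde K_i$ average to zero, and $K_iL_i=L_i-K_i$. Therefore
\begin{equation}\label{eq:facts}
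\avg\tilde K_iL_i=N,\qquad
\avg L_i\Omega L_i=\avg\Gamma_i-\Omega\preceq Z,\qquad
\tr Z=\phi(p).
\end{equation}

Applying~\eqref{eq:dual} to $X^q$ with these fixed $T_i$ gives, for all
$q\in[0,1]$,
\[
\phi(q)\ge q\avg\|\mu_i\|^2+\avg\tr\bigl(K_i(q\Sigma_i+(1-q)M)\bigr).
\]
The right side is affine in $q$. It equals $\phi(p)$ at $q=p$ and $-\tr(NM)$ at
$q=0$. Since $p$ was arbitrary, $\phi$ is convex, and at each point of
differentiability
\begin{equation}\label{eq:deriv}
p\,\phi'(p)=\phi(p)+\tr(NM).
\end{equation}

We claim that
\begin{equation}\label{eq:claim}
s\tr(NM)\le\tr Z .
\end{equation}
For $C\succeq0$ write $\|A\|_C^2=\tr(ACA^\top)$, which is linear and increasing in
$C$. We estimate $\avg\|K_i-sN\|_{\Gamma_i}^2$ from both sides. First,
$(K_i-sN)T_i=(I-sN)L_i-sN$, so~\eqref{eq:facts} gives
\[
\begin{aligned}
\avg\|K_i-sN\|_{\Gamma_i}^2
&=\avg\|(I-sN)L_i\|_\Omega^2+s^2\|N\|_\Omega^2\\
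&\le\|I-sN\|_Z^2+s^2\|N\|_\Omega^2\\
&=\tr Z-2s\tr(NZ)+s^2\|N\|_M^2 .
\end{aligned}
\]
Second, $\Gamma_i\succeq s^2M$ and $M\succeq\Omega$, so
\[
\begin{aligned}
\avg\|K_i-sN\|_{\Gamma_i}^2
&\ge s^2\avg\|\tilde K_i-(1+s)N\|_M^2\\
&= s^2\avg\|\tilde K_i\|_M^2+s^2(1+s)^2\|N\|_M^2\\
&\ge s^2\avg\|\tilde K_i\|_\Omega^2+s^2\|N\|_M^2 .
\end{aligned}
\]
Together these give $s^2\avg\|\tilde K_i\|_\Omega^2\le\tr Z-2s\tr(NZ)$. Now use
$\|L_i-s\tilde K_i\|_\Omega^2\ge0$ and~\eqref{eq:facts}:
\[
2s\tr(N\Omega)=2s\avg\tr(\tilde K_iL_i\Omega)
\le\avg\|L_i\|_\Omega^2+s^2\avg\|\tilde K_i\|_\Omega^2
\le2\tr Z-2s\tr(NZ).
\]
Since $M=\Omega+Z$, this is~\eqref{eq:claim}.

By \eqref{eq:deriv} and \eqref{eq:claim}, for almost every $p$,
\[
\phi'(p)\le\frac{1+1/s}{1-s^2}\,\phi(p)=\frac{\phi(p)}{s(1-s)}
=\frac{\psi'(p)}{\psi(p)}\,\phi(p).
\]
The ratio $\phi/\psi$ is locally Lipschitz on $(0,1)$ and continuous at $1$, so it
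is nonincreasing. Its value at $1$ is $V(X)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
The principal axes enter here: they make the coordinates of $\xi$ independent. For
$0\le j\le d$ and $R\subseteq\{1,\dots,j\}$, let $X^{j,R}$ consist of the original
coordinates in $R$ and the noisy coordinates $j+1,\dots,d$. The noise variance
$\lambda_j$ is at least $\avg(\Sigma_i)_{jj}$, so Lemma~\ref{lem:delete} gives
\[
V(X^{j-1,R})\le p\,V(X^{j,R\cup\{j\}})+(1-p)\,V(X^{j,R}),
\qquad R\subseteq\{1,\dots,j-1\}.
\]
Iterating from $X^{0,\emptyset}=X^p$ yields $V(X^p)\le\E_SV(X_S)$.
Lemma~\ref{lem:noise} completes the proof.
\end{proof}

Next we fix the rank and show that $\psi$ cannot be improved, even by searching
over all subspaces.

\begin{proposition}\label{prop:rank}
There are absolute constants $c,C>0$ such that, for all $1\le k\le d$,
\[
\max\bigl\{c,\ 1-Ck^{-1/5}\bigr\}\ \le\
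\frac{\rho(k,d)}{\bigl(1-\sqrt{1-k/d}\bigr)^2}\ \le\ 1+Ck^{-1/2}.
\]
For $k\ge2$, a uniformly random set of $k$ principal axes achieves the lower bound
in expectation.
\end{proposition}

\begin{proof}
The case $k=d$ is trivial, so let $k<d$.

\emph{Upper bound.}
By a theorem of Seymour and Zaslavsky~\cite{seymour}, there are unit vectors
$u_1,\dots,u_n\in\R^d$ over which every polynomial of degree at most four has the
same average as over the sphere. Let $\mu_i=0$ and $\Sigma_i=I-u_iu_i^\top$. Then
$\avg\Sigma_i=\alpha I$ with $\alpha=1-1/d$. Since $\rv x_i=\Sigma_i\rv x_i$, we
have
$2\rv x_i^\top\rv z\le\alpha\|\rv x_i\|^2+\alpha^{-1}\rv z^\top\Sigma_i\rv z$ in
any coupling. Averaging gives
\[
V(X)\ge(1-\alpha)\avg\E\|\rv x_i\|^2=1-1/d\ge k/(k+1).
\]

Let $Q$ have rank $k$, and put $p=k/d$, $s=\sqrt{1-p}$ and $t_i=\|Qu_i\|^2$. On
the range of $Q$, the covariance of $Q\rv x_i$ has eigenvalues $1-t_i,1,\dots,1$.
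The center $\Nor(0,Q)$ thus gives $V(QX)\le\avg\psi(t_i)$. The $t_i$ have the mean
and variance of a $\mathrm{Beta}(\frac k2,\frac{d-k}2)$ variable, namely $p$ and
$2ps^2/(d+2)$. Moreover,
\[
\psi(t)-\psi(p)-\psi'(p)(t-p)=\frac{(\sqrt{1-t}-s)^2}{s}\le\frac{(t-p)^2}{s^3}.
\]
Using $\psi(p)\ge p^2/4$ and $s^2\ge1/(k+1)$, we obtain
\[
V(QX)\le\psi(p)+\frac{2p}{(d+2)s}
\le\Bigl(1+\frac{8\sqrt{k+1}}{k}\Bigr)\psi(p).
\]

\emph{Lower bound for $k\ge2$.}
Let $v_m$ be the average of $V(X_S)$ over all $S$ of size $m$. It is nondecreasing
in $m$. The coordinates in $S$ are principal axes of $X_S$, so
Proposition~\ref{prop:main} applies to every $X_S$ and gives
\[
\psi(q)\,v_m\le\E\,v_J,\qquad J\sim\mathrm{Bin}(m,q).
\]
Choose $m\in\{k,\dots,d\}$ to maximize $\psi(k/m)v_m$, and call the maximum $A$.
Then $A\ge\psi(k/d)V(X)$. Take $q=\theta k/m$ with $0<\theta<1$. We have
$\psi(\theta t)\ge\psi(\theta)\psi(t)$, because
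$\psi(t)=t^2/(1+\sqrt{1-t})^2$ and
$\sqrt{1-\theta t}\le\sqrt{1-\theta}+\sqrt{1-t}$. For $k<j\le m$ we also have
\[
v_j\le\frac{A}{\psi(k/j)}\le\frac{4Aj^2}{k^2}\le\frac{6Aj(j-1)}{k^2}.
\]
Finally, $\E[J(J-1)1_{J>k}]=m(m-1)q^2\Pr(J'\ge k-1)$, where
$J'\sim\mathrm{Bin}(m-2,q)$. Combining these facts,
\[
\psi(\theta)A\le\psi(q)v_m\le v_k+6\theta^2A\Pr(J'\ge k-1).
\]
The mean and variance of $J'$ are at most $\theta k$. Markov's inequality bounds
the probability by $2\theta$, so $v_k\ge(\theta^2/4-12\theta^3)A$. The coefficient
is positive for $\theta=1/72$. If instead $\theta=1-k^{-2/5}$, then
$\psi(\theta)=(1-k^{-1/5})^2$, and Chebyshev's inequality bounds the probability
by $k/(k^{3/5}-1)^2$. Hence $v_k\ge(1-Ck^{-1/5})A$.

\emph{Lower bound for $k=1$.}
By the case $k=2$, it suffices to show $\rho(1,2)>0$. Some direction explains half
of the contribution of the means, so we need only treat zero-mean datasets. Rotate
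so that $M=\diag(\lambda_1,\lambda_2)$ with $\lambda_1\ge\lambda_2$. We may assume
$\lambda_2>0$. For a unit vector $u$, put $\sigma_i^2=u^\top\Sigma_iu$ and
$\sigma^2=u^\top Mu$. Since $\avg\sigma_i\le\sigma$,
\begin{equation}\label{eq:line}
V(u^\top X)=\sigma^2-(\avg\sigma_i)^2\ge\sigma(\sigma-\avg\sigma_i)
=\tfrac12\avg(\sigma_i-\sigma)^2 .
\end{equation}
We use three directions: $e_1$, $e_2$, and the unit vector along
$(\lambda_1^{-1/2},\lambda_2^{-1/2})$. All three have $\sigma^2\ge\lambda_2$.

Fix $i$. Let $a,b,h$ be the three values of $\sigma_i/\sigma$, and let $r$ be the
correlation between the coordinates of $\rv x_i$, with $r=0$ if $ab=0$. Then
$h^2=(a^2+b^2)/2+abr$. Coupling through lower triangular Cholesky factors gives
\[
\begin{aligned}
W_2^2(\rv x_i,\Nor(0,M))
&\le\lambda_1(a-1)^2+\lambda_2\bigl(b^2+1-2b\sqrt{1-r^2}\bigr)\\
&\le\lambda_1(a-1)^2+\lambda_2(b-1)^2+2\lambda_2br^2 .
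\end{aligned}
\]
Let $\delta=\max\{|a-1|,|b-1|,|h-1|\}$. If $\delta\ge1/2$, then
$br^2\le1+\delta\le6\delta^2$. Otherwise $a,b\ge1/2$ and
$ab|r|\le(1+\delta)^2-(1-\delta)^2=4\delta$, so $br^2\le128\delta^2$. Averaging
over $i$ and using~\eqref{eq:line}, we find $V(X)\le514\sum_uV(u^\top X)$, where
the sum runs over the three directions.
\end{proof}

The dataset in the upper bound also shows that the constant in
Proposition~\ref{prop:main} is optimal for every $p$, since $|S|/d\to p$ in
probability as $d\to\infty$. That dataset is large. Our last result shows that
about $d/k$ Gaussians already force the quadratic loss.

\begin{proposition}\label{prop:n}
For all $n\ge2$ and $1\le k\le d$, up to absolute constant factors,
\[
\rho_n(k,d)\asymp\frac kd\Bigl(\frac kd+\frac1n\Bigr).
\]
\end{proposition}

\begin{proof}
\emph{Lower bound.}
Given Proposition~\ref{prop:rank}, it suffices to prove $\rho_n(k,d)\ge k/(2nd)$.
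By continuity, assume $\Sigma_1\succ0$. Using $\rv x_1$ as the center shows that
$W_2^2(\rv x_1,\rv x_j)\ge V(X)$ for some $j$. The optimal map from $\rv x_1$ to
$\rv x_j$ is affine, with symmetric linear part $T\succeq0$, and its cost is a sum
over an eigenbasis of $T$. Let $Q$ project onto the $k$ costliest eigenvectors.
Since $QT=TQ$, the projected coupling is still given by the gradient of a convex
function, so it is optimal. By the triangle inequality,
\[
V(QX)\ge\frac1{2n}W_2^2(Q\rv x_1,Q\rv x_j)\ge\frac{k}{2nd}V(X).
\]

\emph{Upper bound.}
Let $m=\lfloor n/2\rfloor$. Let $G_1,\dots,G_m$ be $d\times d$ matrices with
independent standard Gaussian entries, and put $H_l=G_l+G_l^\top$. For $A,B$ in
the operator-norm unit ball of $\R^{d\times k}$, set
$f(A,B)=(\sum_l\|A^\top G_lB\|_F^2)^{1/2}$. This is a 1-Lipschitz function of the
Gaussian entries, with mean at most $k\sqrt m$. The ball has a $1/4$-net of size
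at most $9^{kd}$. As $f$ is a seminorm in each argument, its supremum is at most
twice its maximum over pairs from the net. Gaussian concentration and a union
bound give $\sup f\le2(k\sqrt m+4\sqrt{kd})$, except with probability at most
$(81e^{-8})^{kd}<1/12$.

Also, $\frac14\sum_l\|H_l\|_F^2$ is chi-squared with $md(d+1)/2$ degrees of
freedom. By the Paley--Zygmund inequality, it exceeds half its mean with
probability at least $1/12$. We can therefore fix the matrices so that
\[
\sum_l\|H_l\|_F^2\ge md^2,\qquad
\sum_l\|U^\top H_lU\|_F^2\le16\bigl(k\sqrt m+4\sqrt{kd}\bigr)^2
\]
for all $U\in\R^{d\times k}$ with orthonormal columns.

For small $\epsilon>0$, let the $T_i$ be the matrices $I\pm\epsilon H_l$, together
with $I$ if $n$ is odd. Take $\mu_i=0$ and $\Sigma_i=T_i^2$. The equality case
of~\eqref{eq:dual}, with $\Omega=I$, gives
$V(X)=\frac{2\epsilon^2}n\sum_l\|H_l\|_F^2$. On the other hand, the center
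$\Nor(0,I_k)$ and the inequality $|\sqrt t-1|\le|t-1|$ give
\[
V(U^\top X)\le\avg\|U^\top(T_i^2-I)U\|_F^2
=\frac{8\epsilon^2}n\sum_l\|U^\top H_lU\|_F^2+O(\epsilon^3),
\]
uniformly in $U$. Letting $\epsilon\to0$ bounds $\rho_n(k,d)$ by a constant times
$(mk^2+kd)/(md^2)$. Since $m\ge n/3$, this is the claim.
\end{proof}

\section{Discussion}

\paragraph{Illustration.}
For points, half of the dimensions always explain half of the variance. For
Gaussians in high dimension, the guarantee is $\psi(1/2)\approx8.6\%$. To be sure
of explaining $90\%$, one must keep about $99.7\%$ of the dimensions.

Both the choice of axes and the random selection matter. Take two zero-mean
Gaussians with covariances $\diag(\Lambda,\dots,\Lambda,0)$ and
$\diag(\Lambda,\dots,\Lambda,1)$, where $\Lambda>1$. Here $V(X)=1/4$. The last
principal axis explains all of it, and the leading $d-1$ axes explain none. For
any projection $Q$ with $t=\|Qe_d\|^2<1$,
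\[
V(QX)=\tfrac14\Bigl(\sqrt{\Lambda(1-t)+t}-\sqrt{\Lambda(1-t)}\Bigr)^2
\longrightarrow0\qquad\text{as }\Lambda\to\infty .
\]
So a uniformly random subspace of dimension $k<d$ has no positive guarantee
either.

\paragraph{Other distributions.}
Replacing arbitrary distributions by Gaussians with the same means and covariances
leaves $M$ unchanged. It cannot increase $V$, since any coupling can be replaced
in the same way. Random principal axes therefore always retain, in expectation, at
least $\psi(p)$ times the variance of the moment-matched Gaussian dataset. We make
no claim about differences that the first two moments do not detect.

\paragraph{Related work.}
Maximizing $V(QX)$ over $Q$ is an established objective. It is the relaxed
projection robust barycenter problem of Huang, Ma and Lai~\cite{huang}. Closely
related objectives appear in geometry-aware dimension reduction for positive
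definite matrices~\cite{horev,harandi}, including a Bures--Wasserstein version by
Han et al.~\cite{han}. These works develop algorithms, and we know of no earlier
bound on the fraction of variance retained for Gaussian datasets. Transportation
PCA~\cite{masarotto} and geodesic PCA~\cite{vesseron} solve a different problem:
they seek low-dimensional families of distributions, each still living in $\R^d$.

The closest quantitative results concern pairs of measures. Paty and
Cuturi~\cite{paty} prove a $k/d$ bound for the squared subspace robust distance,
in which the coupling is fixed before the projection.
Proposition~\ref{prop:rank} shows that, for datasets, coupling after the projection
changes this order to $(k/d)^2$. For general measures, sliced distances and
Wasserstein distances are not bi-Lipschitz equivalent. Niles-Weed and
Shkrob~\cite{nilesweed} review this topic, and prove linear comparisons for
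nearest-atom transport to a discrete measure, with constants depending on its
atoms. One of their hard instances, like our dataset $\Sigma_i=I-u_iu_i^\top$,
uses flat measures in many orientations. Sao~\cite{sao} studies what random
projections lose in Gaussian models.

Comparing noise with random deletion, one coordinate at a time, is an idea from
information theory. We take it from Samorodnitsky's inequality~\cite{samorodnitsky}
and its treatment by Polyanskiy and Wu~\cite{polyanskiy}. Lemma~\ref{lem:delete}
is an analogue for Wasserstein variance, and Lemma~\ref{lem:noise} turns it into a
sharp bound.

\begin{thebibliography}{99}
\bibitem{agueh} M.~Agueh and G.~Carlier. Barycenters in the Wasserstein space.
\emph{SIAM J. Math. Anal.} 43(2):904--924, 2011.
\bibitem{bhatia} R.~Bhatia, T.~Jain and Y.~Lim. On the Bures--Wasserstein distance
between positive definite matrices. \emph{Expo. Math.} 37(2):165--191, 2019.
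\bibitem{han} A.~Han, B.~Mishra, P.~Jawanpuria and J.~Gao. Learning with symmetric
positive definite matrices via generalized Bures-Wasserstein geometry.
arXiv:2110.10464.
\bibitem{harandi} M.~Harandi, M.~Salzmann and R.~Hartley. Dimensionality reduction
on SPD manifolds: the emergence of geometry-aware methods. arXiv:1605.06182.
\bibitem{horev} I.~Horev, F.~Yger and M.~Sugiyama. Geometry-aware principal
component analysis for symmetric positive definite matrices.
\emph{Machine Learning} 106, 2017.
\bibitem{huang} M.~Huang, S.~Ma and L.~Lai. Projection robust Wasserstein
barycenters. arXiv:2102.03390.
\bibitem{masarotto} V.~Masarotto, V.~M.~Panaretos and Y.~Zemel.
Transportation-based functional ANOVA and PCA for covariance operators.
arXiv preprint, 2022.
\bibitem{niculae} V.~Niculae. Two derivations of Principal Component Analysis on
datasets of distributions. arXiv:2306.13503.
\bibitem{nilesweed} J.~Niles-Weed and J.~Shkrob. Nearly sharp comparison results
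for sliced and max-sliced Wasserstein distances. arXiv:2608.13374.
\bibitem{paty} F.-P.~Paty and M.~Cuturi. Subspace robust Wasserstein distances.
arXiv:1901.08949.
\bibitem{polyanskiy} Y.~Polyanskiy and Y.~Wu. Strong data-processing inequalities
for channels and Bayesian networks. arXiv:1508.06025.
\bibitem{samorodnitsky} A.~Samorodnitsky. On the entropy of a noisy function.
\emph{IEEE Trans. Inform. Theory} 62(10):5446--5464, 2016.
\bibitem{sao} P.~Sao. Exact limits of random projections for preserving geometry:
distance recovery, nearest-neighbor rankings, and covariance shape in Gaussian
models. arXiv:2609.02155.
\bibitem{seymour} P.~D.~Seymour and T.~Zaslavsky. Averaging sets: a generalization
of mean values and spherical designs. \emph{Adv. Math.} 52(3):213--240, 1984.
\bibitem{vesseron} N.~Vesseron, E.~Cazelles, A.~Le~Brigant and T.~Klein. On the
Wasserstein geodesic principal component analysis of probability measures.
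arXiv:2506.04480.
\end{thebibliography}

\end{document}
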